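# When Does a Sparse Causal Graph Have a Sparse MAG?

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximal ancestral graph (MAG) joins every two variables that no conditioning set can separate. A sparse causal model with latent confounders can therefore have a dense MAG. We determine when this happens in random acyclic directed mixed graphs. Consider the generator used to benchmark Markov equivalence tests, with $n$ vertices and $k=n(\log n-2\log\log n+t)$ edges, and put $\theta=(e-1)e^{-t}$. With high probability, the MAG has polylogarithmic maximum degree if $\theta>2$, it has $k+o(n)$ edges if $\theta>1$, and it has $n^{2-\theta+o(1)}$ edges if $\theta<1$. For $\theta<2$ its large degrees follow a power law, although the underlying graph has only logarithmic degrees. We also locate the transition for unequal densities of directed and bidirected edges, and we obtain exact limits on both sides of it.

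## 1 INTRODUCTION

A causal system with unobserved common causes is commonly drawn as an *acyclic directed mixed graph* (ADMG), in which directed edges stand for direct effects and bidirected edges for confounding. Algorithms that work with conditional independencies usually replace it by a Markov equivalent *maximal ancestral graph* (MAG) [Richardson and Spirtes, 2002]. This can add edges. In the graph $x\leftrightarrow w\leftrightarrow y$ with $w\to v\to y$, for example, no set separates $x$ from $y$, so the MAG joins them.

The added edges matter because efficiency guarantees refer to the MAG, whereas beliefs about sparsity concern the causal system. Learning takes polynomially many independence tests if the MAG has bounded degree [Claassen et al., 2013]. The constructive criterion of Wienöbst et al. [2022] decides Markov equivalence in expected time $O(n\Delta^2)$, where $\Delta$ is the maximum degree of the MAGs.

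Table 1 of the latter paper shows how differently the replacement can behave. For random ADMGs with $3n$ edges, the MAG has on average between 42 and 47 additional edges, whether $n$ is 250 or 2000. With $10n$ edges and $n=200$, the 2000 edges grow to more than 15000, three quarters of all pairs. We ask what lies between these observations: *how many edges can a random causal graph have before its MAG stops being sparse, and how is sparsity lost?*

Our main contribution is that the loss happens in a narrow window and in three stages. For $k=n(\log n-2\log\log n+t)$ edges and $\theta=(e-1)e^{-t}$, the MAG has the following parameters, up to factors $n^{o(1)}$.

| | $\theta>2$ | $2>\theta>3/2$ | $3/2>\theta>1$ | $1>\theta>0$ |
|---|---|---|---|---|
| maximum degree | $1$ | $n^{2-\theta}$ | $n^{2-\theta}$ | $n$ |
| unshielded colliders | at most $n$ | at most $n$ | $n^{4-2\theta}$ | $n^{3-\theta}$ |
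| edges | $n$ | $n$ | $n$ | $n^{2-\theta}$ |

Thus, for any fixed $\eta>0$, increasing $k$ by a fraction $O(1/\log n)$ takes the MAG from polylogarithmic degrees to more than $n^{2-\eta}$ edges. Markov equivalent MAGs share their adjacencies and unshielded colliders [Spirtes and Richardson, 1996], so choosing another MAG does not help.

Section 4 proves this result, also for unequal densities of the two edge types. Section 5 computes the limiting number of added edges at constant average degree and describes the MAG in the dense phase. Sections 6 and 7 relate the results to equivalence testing and to the published data.

## 2 PRELIMINARIES

Our ADMGs have vertex set $\{1,\dots,n\}$ and at most one edge per pair, and all directed edges point to the larger vertex. Vertices joined by a bidirected edge are *siblings*. The set $An(y)$ of ancestors of $y$ includes $y$, and $An(x,y)=An(x)\cup An(y)$. An *unshielded collider* consists of two edges with arrowheads at a common vertex whose other endpoints are nonadjacent. We write $\Delta(G)$ for the maximum degree, and $m(G)$, $m_\to(G)$, $m_\leftrightarrow(G)$ for the numbers of all, directed and bidirected edges.

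**The MAG of an ADMG.** An *inducing path* between $x$ and $y$ is a path whose inner vertices are all colliders and lie in $An(x,y)$. The MAG $M$ of an ADMG $G$ joins $x<y$ if, and only if, $G$ has such a path. The edge is $x\to y$ if $x\in An(y)$, and $x\leftrightarrow y$ otherwise. The graphs $G$ and $M$ are Markov equivalent [Richardson and Spirtes, 2002, Hu and Evans, 2020]. Adding edges to $G$ never removes an adjacency from $M$.

**Definition 2.1.** *Distinct vertices $x,y$ are* linked *if $G$ has a path of bidirected edges between them that stays inside $An(x,y)$.*

**Fact 2.2** (Lemma 3.7 in [Hu and Evans, 2020], restated). *Vertices $x<y$ are adjacent in $M$ if, and only if,*

*(i) $x\to y$ is in $G$, or*

*(ii) $x$ and $y$ are linked, or*

*(iii) $x\to w$ is in $G$ for some $w\in An(y)$ that is linked to $y$.*

**Random ADMGs.** The model $\mathcal G(n,k)$ of Hu and Evans [2020], also used by Wienöbst et al. [2022], chooses $k$ pairs uniformly and makes each directed or bidirected by a fair coin. In $\mathcal G(n,p,q)$, each pair $x<y$ independently carries $x\to y$ with probability $p$, carries $x\leftrightarrow y$ with probability $q$, and is otherwise nonadjacent. We put
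$$a=np,\qquad b=nq,\qquad r=1-p,\qquad \tilde q=q/r .$$
The first model corresponds to $a=b\approx k/n$. Let $D$ be the directed part of $G\sim\mathcal G(n,p,q)$. Given $D$, the pairs that are nonadjacent in $D$ are bidirected independently with probability $\tilde q$.

Throughout, $1\le a,b\le\log^C n$ for a constant $C$, and logarithms are natural. We write *polylog* for a quantity bounded by a fixed power of $\log n$, and *whp* for "with probability tending to 1". By the Chernoff bound, $\Delta(G)=O(a+b+\log n)$ whp.

**Problem 2.3.** *Determine the size and the degrees of the MAG of a random ADMG.*

## 3 HISTORY

Hu and Evans [2020] showed that ancestor sets have bounded expected size when $a$ is constant, and used this to analyze their equivalence test. Wienöbst et al. [2022] measured the number of added edges. Jahn et al. [2025] used short inducing paths to show that uniformly random ADMGs, which are dense, have large Markov equivalence classes. We know of no earlier threshold or asymptotic formula for Problem 2.3.

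The directed part $D$ is well understood. To find $An(y)$, scan $y-1,y-2,\dots,1$. If $s$ ancestors are known, the next vertex is an ancestor with probability $1-r^s$. Let $(S_j)_{j\ge0}$ be the Markov chain that moves from $s$ to $s+1$ with this probability and otherwise stays at $s$, and let $\mathbb P_s$ be its law when $S_0=s$. Then $|An(y)|$ is distributed as $S_{y-1}$ under $\mathbb P_1$. We use the known distribution in the following form.

**Theorem 3.1** ([Simon et al., 1993]). *For integers $0\le h\le j+1$,*
$$\mathbb P_1(S_j>h)=\prod_{i=0}^{h-1}(1-r^{j-i}).$$

*Proof.* Write $f_j(h)$ for the left side. The cases $h=0$ and $h=j+1$ are trivial. For $1\le h\le j+1$, induction gives $f_j(h)=f_j(h-1)(1-r^{j-h+1})$. Hence
$$f_{j+1}(h)=f_j(h)+\big(f_j(h-1)-f_j(h)\big)(1-r^h)=f_j(h-1)(1-r^{j+1}).\qquad\square$$

Using $1-z\le e^{-z}$, we obtain for all integers $h\geq 0$
$$\mathbb P_1(S_j>h)\le\exp\!\big(-r^{j+1}(r^{-h}-1)/p\big)\le\exp(-hr^j).\tag{1}$$
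Since $1-r^s\le ps$, we also have, for $x<y$,
$$\mathbb E_1S_j\le(1+p)^j,\qquad \mathbb P(x\in An(y))=\mathbb E_1\big[1-r^{S_{y-x-1}}\big]\le pe^{p(y-x)}.\tag{2}$$

For $a=\alpha\log n$, Pittel and Tungol [2001] showed that the largest ancestor set has order $n^\alpha\log n$ if $\alpha<1$ and linear size if $\alpha>1$. In the first case it exceeds the mean of $|An(n)|$ by a logarithmic factor, an effect that also determines the location of our window. Blanchard et al. [2025] showed that vertex 1 becomes an ancestor of vertex $n$ at $a=\log n-\log\log n+O(1)$. For $a=b$, the transition of the MAG comes earlier than this.

For the bidirected part we use one classical result.

**Theorem 3.2** ([Bollobás, 1984, Łuczak, 1990]). *Let $\varepsilon\to0$ and $\varepsilon^3s\to\infty$. In the Erdős–Rényi graph on $s$ vertices with edge probability $(1+\varepsilon)/s$, the largest component has $(2+o(1))\varepsilon s$ vertices whp.*

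## 4 A THRESHOLD FOR THE SPARSITY OF MAGS

Let $G\sim\mathcal G(n,p,q)$. The bidirected edges inside $An(x,y)$ form a giant component once this set has more than about $1/q$ vertices. In the critical window such large ancestor sets are rare, and we show that they nevertheless determine the shape of the MAG. Their probability is governed by
$$\Lambda=\frac{(e^{a/b}-1)\,e^{-a}}{p},\qquad \theta=\lim_{n\to\infty}\frac{\Lambda}{\log n}\in[0,\infty].$$
Statements involving $\theta$ assume that the limit exists.

**Definition 4.1.** *Given $\varepsilon\in(0,1/2]$, a pair $\{x,y\}$ is* heavy *if $\tilde q\,|An(x,y)|>1-\varepsilon$, and* light *otherwise. The number of heavy pairs is $H$.*

Heaviness depends only on $D$. Unless stated otherwise, $\varepsilon=1/(a\log n)$. The derivative of $\log(e^z-1)$ is at most $1+1/z$, so this choice gives
$$e^{(1+O(\varepsilon))a/b}-1=(1+o(1))(e^{a/b}-1).\tag{3}$$

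**Lemma 4.2.** *For any $\varepsilon\in(0,1/2]$, each pair is heavy with probability at most*
$$2\log n\cdot\exp\!\Big(-(1-o(1))\,\big(e^{(1-\varepsilon)a/b}-1\big)e^{-a}/p\Big).$$
*For $\varepsilon=1/(a\log n)$, whp $H\le n^{2-\theta+o(1)}$ if $\theta\le2$, and $H=0$ if $\theta>2$.*

*Proof.* Scan the vertices other than $x,y$ in decreasing order. If $s$ members of $An(x,y)$ are known, counting $x$ and $y$, the next vertex joins with probability at most $1-r^s$. Thus $|An(x,y)|$ is stochastically dominated by $S_{n-2}$ under $\mathbb P_2$.

Let $\ell=\lceil1/(p\log n)\rceil$. The chain started at 1 reaches 2 within $\ell$ steps with probability $1-r^\ell\ge1/(2\log n)$. The chain is stochastically increasing in its starting state, so
$$\mathbb P_2(S_{n-2}>h)\le2\log n\cdot\mathbb P_1(S_{n-2+\ell}>h).$$
Apply (1) with $h=\lfloor(1-\varepsilon)/\tilde q\rfloor$. Here $r^{n-1+\ell}=(1+o(1))e^{-a}$ and $r^{-h}-1=(1+o(1))(e^{(1-\varepsilon)a/b}-1)$, which proves the first claim. The second follows from (3) and Markov's inequality. $\square$

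The next lemma concerns all pairs at a vertex $y$ at once. Each partner $x$ may use a different set $An(x,y)$, and the union of these sets can be large. We therefore count systems of paths.

**Lemma 4.3.** *Whp, the edges of $M$ that join light pairs form a graph of polylog maximum degree.*

*Proof.* Condition on $D$, and put $L=\lceil4\varepsilon^{-1}\log n\rceil$ and $j=\lceil2\log n\rceil$. For a light pair, the expected number of bidirected paths with $L$ edges inside $An(x,y)$ is at most $n(1-\varepsilon)^L\le n^{-3}$. So whp every linking path of every light pair has at most $L$ vertices. Call this event $\mathcal E$.

Fix $y$. A *fan* is a sequence of bidirected paths $\pi_1,\dots,\pi_j$ with the following properties, where $T_0=\{y\}$ and $T_i=T_{i-1}\cup V(\pi_i)$:

- $\pi_i$ starts at a vertex $x_i\notin T_{i-1}$ such that $\{x_i,y\}$ is light;
- $\pi_i$ has at most $L$ vertices, and its inner vertices lie in $An(x_i,y)$;
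- $\pi_i$ meets $T_{i-1}$ exactly in its last vertex.

The paths of a fan are edge-disjoint. Given the earlier paths, there are at most $n$ choices for $x_i$, at most $jL$ for the last vertex, and at most $|An(x_i,y)|^\ell$ for a sequence of $\ell$ inner vertices. The path is present with probability at most $\tilde q^{\ell+1}$. Summing over $\ell$, the expected number of fans is at most $K^j$, where $K=n\tilde q\,jL/\varepsilon$ is polylog.

Suppose $\mathcal E$ holds and $y$ belongs to at least $jL+eK$ light linked pairs. We can build a fan by repeatedly choosing a partner $x_i\notin T_{i-1}$ and following its linking path until it first meets $T_{i-1}$. Each step offers at least $eK$ choices, so there are at least $(eK)^j$ fans. By Markov's inequality this has probability at most $e^{-j}\le n^{-2}$. A union bound over $y$ shows that whp the light linked pairs form a graph $F$ of polylog maximum degree.

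Finally, let $x<y$ be a light pair that is adjacent in $M$. In case (iii) of Fact 2.2, the pair $\{w,y\}$ is light as well, because $An(w,y)=An(y)\subseteq An(x,y)$. In all three cases, $x$ and $y$ are therefore at distance at most two in the union of $G$ and $F$. This union has polylog maximum degree whp. $\square$

For the converse we need many large ancestor sets simultaneously, although such sets overlap. The proof uses that an unusually large ancestor set can be secured by its first $O(\log^2n)$ vertices. These initial pieces can be found disjointly and independently.

**Lemma 4.4.** *Fix $\sigma_1,\sigma_2\in(0,1)$ with $\sigma_1+\sigma_2>\theta$. Whp there are sets $X_1,X_2$ with $|X_i|=n^{1-\sigma_i+o(1)}$ such that every vertex of $X_1$ is smaller than every vertex of $X_2$, and $M$ has at least $|X_1||X_2|/\mathrm{polylog}$ edges between them.*

*Proof.* Since $\theta<\infty$ and $\Lambda\ge ne^{-a}/b$, we have $a\ge(1-o(1))\log n$. Put
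$$\ell=\Big\lceil\frac{\log\log n}{p}\Big\rceil,\quad \gamma=r^\ell=\frac{1+o(1)}{\log n},\quad h_i=\Big\lceil\frac{\sigma_i\log n}{\gamma}\Big\rceil,\quad N=\Big\lfloor\frac1{p\log^3n}\Big\rfloor .$$
Then $\ell=o(n)$, $h_i=\Theta(\log^2n)$ and $N=n^{1-o(1)}$. We reveal $G$ in four steps.

*Step 1: vertices with many close ancestors.* Perform $N$ trials of type 2 and then $N$ trials of type 1. A trial of type $i$ takes the $\ell+1$ largest unused vertices. The largest is its *root* and initially forms its *cluster*. The other $\ell$ are scanned in decreasing order, and each joins the cluster if it has a directed edge into it. The trial stops with success if the cluster reaches size $h_i+1$. Whatever the outcome, the vertices of the cluster are then marked as used.

Every pair tested in a trial has an endpoint that is used afterwards. No pair is tested twice, and the trials are independent. By Theorem 3.1, a trial of type $i$ succeeds with probability
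$$\big(1-(1+o(1))\gamma\big)^{h_i}=n^{-\sigma_i+o(1)}.$$
Let $X_i$ be the set of roots of successful trials of type $i$. Its size is binomial, so whp $|X_i|=n^{1-\sigma_i+o(1)}$. The roots decrease from trial to trial, which gives the claimed order.

Only $O(N\log^2n)=o(1/p)$ vertices are ever used. All trials therefore take place among the largest $\ell'$ vertices, for a deterministic $\ell'=\ell+o(1/p)$. Call these vertices *high* and the other $n-\ell'$ vertices *low*. Condition on all directed edges between high vertices.

*Step 2: growth of the ancestor sets.* Fix $x\in X_1$ and $y\in X_2$. Their clusters are disjoint, so $An(x,y)$ contains more than $g=h_1+h_2$ high vertices. We claim that, with probability $1-o(1)$, it contains at least $s=\lceil(1+\varepsilon)/q\rceil$ low vertices.

Continue the scan through the low vertices. The number of steps needed to find $s$ further ancestors is stochastically dominated by a sum $T$ of independent geometric variables with success probabilities $1-r^i$, for $g<i\le g+s$. With $\lambda=-\log r=p+O(p^2)$, estimate (3) gives
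$$\lambda\,\mathbb ET\le\int_g^{g+s}\frac{\lambda\,dz}{1-e^{-\lambda z}}=\log\frac{e^{\lambda(g+s)}-1}{e^{\lambda g}-1}\le a+\log\frac\Lambda g+o(1).$$
The number of available steps satisfies $\lambda(n-\ell')=a+\log\gamma+o(1)$. We have $\gamma g\ge(\sigma_1+\sigma_2)\log n$ and $\Lambda=(\theta+o(1))\log n$. Hence $\lambda(n-\ell'-\mathbb ET)\ge c$ for a constant $c>0$ and large $n$. Moreover,
$$\lambda^2\operatorname{Var}T=\sum_{i=g+1}^{g+s}\frac{\lambda^2}{4\sinh^2(\lambda i/2)}\le\sum_{i>g}\frac1{i^2}\le\frac1g .$$
Chebyshev's inequality gives $\mathbb P(T>n-\ell')\le1/(c^2g)\to0$, as claimed.

*Step 3: a large bidirected component.* Generate the bidirected edges between low vertices by sampling an Erdős–Rényi graph with edge probability $\tilde q$, independently of $D$, and deleting the pairs that are adjacent in $D$. The expected number of deleted edges is at most $ab$, so whp at most $ab\log n$ are deleted.

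Choose, as a function of $D$, a set of $s$ low vertices in $An(x,y)$. Since $s\tilde q\ge1+\varepsilon$ and $\varepsilon^3s\to\infty$, Theorem 3.2 shows that, before the deletions, this set whp contains a connected set of at least $\varepsilon s$ vertices. Each deletion creates at most one more component. So with probability $1-o(1)$ there is a set $W_{xy}\subseteq An(x,y)$ of low vertices, connected by bidirected edges of $G$, with
$$|W_{xy}|\ge\kappa/q,\qquad\text{where }\kappa=\varepsilon/(1+ab\log n).$$
Call the pair *good* in this case. The error probability is uniform over the pairs. By Markov's inequality, whp at least half of $X_1\times X_2$ is good.

*Step 4: attaching the endpoints.* Condition on $D$ and on the bidirected edges between low vertices, and fix the sets $W_{xy}$. We may assume that $\Delta(D)$ is polylog. The bidirected edges between high and low vertices are still unrevealed. For a good pair, $x$ has a sibling in $W_{xy}$ with probability at least
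$$1-(1-q)^{\kappa/q-\Delta(D)}\ge\kappa/2 .$$
The same holds independently for $y$. If both events occur, then $x$ and $y$ are linked.

Let $Z$ count the good pairs for which both occur. Then $\mathbb EZ\ge\kappa^2|X_1||X_2|/8$. Disjoint pairs behave independently, so
$$\operatorname{Var}Z\le|X_1||X_2|\,(|X_1|+|X_2|).$$
This is $o((\mathbb EZ)^2)$, because both sets have polynomial size and $1/\kappa$ is polylog. Thus $Z\ge\mathbb EZ/2$ whp. $\square$

**Theorem 4.5** (Critical window). *Let $M$ be the MAG of $G\sim\mathcal G(n,p,q)$. The following hold whp.*

*(I) If $\theta>2$, then $\Delta(M)$ is polylog.*

*(II) If $\theta\le2$, then $\Delta(M)=n^{\min(1,\,2-\theta)+o(1)}$ and $m(M)=n^{\max(1,\,2-\theta)+o(1)}$.*

*(III) For fixed $0<d<\min(1,2-\theta)$, the number of vertices of degree at least $n^d$ is $n^{\min(1,\,2-\theta-d)+o(1)}$.*

*(IV) The number of unshielded colliders is at most $n^{1+o(1)}$ if $\theta\ge3/2$, and it is $n^{\min(4-2\theta,\,3-\theta)+o(1)}$ if $0<\theta<3/2$.*

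*Proof.* By Lemma 4.3, $M$ is whp the union of a graph of polylog maximum degree and at most $H$ further edges. Hence $\Delta(M)\le\mathrm{polylog}+\min(n,H)$ and $m(M)\le n\cdot\mathrm{polylog}+H$. At most $4H/n^d$ vertices have degree $n^d$ or more, and
$$\sum_v\deg_M(v)^2\le n\cdot\mathrm{polylog}+4H\min(n,H).\tag{4}$$
The left side of (4) bounds the number of unshielded colliders. Lemma 4.2 now gives (I) and all upper bounds.

For the lower bounds, note that $m(M)\ge m(G)=\Omega(n)$ whp, which settles $\theta=2$. Let $\theta<2$. We apply Lemma 4.4 three times, with an arbitrarily small constant $\eta>0$.

For the number of edges, take $\sigma_1=\sigma_2=\theta/2+\eta$. This gives $m(M)\ge n^{2-\theta-2\eta-o(1)}$.

For (III), take $\sigma_1=1-d-\eta$ and $\sigma_2=\max(0,\theta-\sigma_1)+\eta$. By averaging, at least $|X_2|/\mathrm{polylog}$ vertices of $X_2$ have at least $|X_1|/\mathrm{polylog}\ge n^d$ neighbors. As $1-\sigma_2\ge\min(1,2-\theta-d)-2\eta$, this proves (III). Letting $d$ approach $\min(1,2-\theta)$ gives the lower bound on $\Delta(M)$.

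For (IV), take $\sigma_1=\max(0,\theta-1)+2\eta$ and $\sigma_2=\min(1,\theta)-\eta$. By convexity, $M$ has at least $|X_1|^2|X_2|/\mathrm{polylog}$ paths $\langle x,y,x'\rangle$ with $x,x'\in X_1$ and $y\in X_2$. The vertex $y$ is a collider on each of them, since $y>x,x'$. The number of edges inside $X_1$ is at most $H+|X_1|\cdot\mathrm{polylog}$. This is smaller than $|X_1|^2$ by a power of $n$, because $2\sigma_1<\theta$. Almost all of these colliders are therefore unshielded. Their number is at least $n^{3-2\sigma_1-\sigma_2-o(1)}$, and
$$3-2\sigma_1-\sigma_2=\min(4-2\theta,\,3-\theta)-3\eta.\qquad\square$$

Part (III) is a power law: in its upper range, the number of vertices of degree at least $z$ is $n^{2-\theta+o(1)}/z$. We now return to the benchmark generator.

**Corollary 4.6.** *Let $G\sim\mathcal G(n,k)$ with $k=n(\log n-2\log\log n+t+o(1))$ for a fixed $t\in\mathbb R$. Then (I)–(IV) hold with $\theta=(e-1)e^{-t}$. Moreover, whp*
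$$m(M)=\begin{cases}k+o(n)&\text{if }t<\log(e-1),\\[2pt] n^{2-(e-1)e^{-t}+o(1)}&\text{if }t\ge\log(e-1).\end{cases}$$

*Proof.* Give every pair an independent uniform label in $[0,1]$ and a fair coin for its type. Let $G$ consist of the $k$ pairs with the smallest labels. Let $G_\pm$ consist of the pairs with label at most $2p_\pm$, where $p_\pm=(k\pm k^{2/3})/(n(n-1))$. Then $G_\pm\sim\mathcal G(n,p_\pm,p_\pm)$, and both models have $\theta=(e-1)e^{-t}$. Whp $G_-\subseteq G\subseteq G_+$ and $m(G_+)=k+o(n)$.

Write $M_\pm$ for the two MAGs. Adjacency in the MAG is monotone, so (I)–(III) and the bound obtained from (4) transfer to $M$. For the lower bound in (IV), take $X_1,X_2$ and the edges between them from $M_-$, and bound the edges inside $X_1$ using $M_+$.

It remains to show that $m(M_+)-m(G_+)=o(n)$ whp if $\theta>1$. We work in $G_+$, where $e^a=O(n/\log^2n)$. Fix a constant $\varepsilon\in(0,1/2]$ with $(e^{1-\varepsilon}-1)e^{-t}>1$. By Lemma 4.2, whp there are $o(n)$ heavy pairs.

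Given $D$, a light pair is linked with probability at most $\sum_{\ell\ge0}|An(x,y)|^\ell\tilde q^{\ell+1}\le\tilde q/\varepsilon$. It is linked by a path with an inner vertex with probability at most $\tilde q^2|An(x,y)|/\varepsilon$. By (2), $\sum_y\mathbb E|An(y)|\le e^a/p$.

The expected number of new light edges from case (ii) of Fact 2.2 is thus at most $n\tilde q^2e^a/(p\varepsilon)=O(n/\log n)$. The expected number of light linked pairs $\{w,y\}$ with $w\in An(y)$ is at most $\tilde qe^a/(p\varepsilon)=O(n/\log^2n)$. Each of these causes at most $\Delta(G_+)$ edges in case (iii), and $\Delta(G_+)=O(\log n)$ whp. Markov's inequality completes the proof. $\square$

The three thresholds $\theta=2$, $3/2$ and $1$ lie at $t\approx-0.152$, $0.136$ and $0.541$.

## 5 BELOW AND ABOVE THE WINDOW

At constant average degree, the expected number of added edges converges.

**Theorem 5.1.** *Let $a,b$ be constant and $G\sim\mathcal G(n,p,q)$. Put*
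$$\mu=\frac ba\sum_{i\ge3}\frac{a^i}{i!},\qquad \nu=\frac ba\sum_{i\ge4}\frac{a^i}{i!}.$$
*Then $\mathbb E[m_\to(M)-m_\to(G)]\to\mu+\nu$ and $\mathbb E[m_\leftrightarrow(M)-m_\leftrightarrow(G)]\to(b-1)\mu$.*

*Proof.* Let $N_0$ count the pairs $(w,y)$ with $w\in An(y)$ and $w\leftrightarrow y$ in $G$. Let $N_1$ count the triples $(x,w,y)$ that extend such a pair by an edge $x\to w$. Let $N_2$ count those that extend it by $x\leftrightarrow w$ with $x\ne y$. We first show that the two differences equal $N_0+N_1$ and $N_2-N_0$, up to errors of expectation $o(1)$.

By (1) and the symmetry that reverses the vertex order, every vertex has at most $\log^2n$ ancestors and descendants, except with probability $n^{-\omega(1)}$. All counts are at most $n^3$, so we may restrict attention to such $D$.

Call $x<y$ *exceptional* if $An(x,y)$ spans at least three bidirected edges, or if $x\in An(y)$ and it spans at least two. The expected number of exceptional pairs is at most $(n^2q^3+nq^2)\cdot\mathrm{polylog}$. Each contributes at most polylog to the counts, where a triple is charged to its two ends. These pairs are therefore negligible. For any other pair $x<y$, Fact 2.2 leaves two cases.

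*Case $x\notin An(y)$.* The pair contributes nothing to $N_0$ or $N_1$. It gains an edge, necessarily bidirected, exactly if $x\leftrightarrow w\leftrightarrow y$ for some $w\in An(x,y)$. This $w$ is unique. The path is counted once in $N_2$, unless $w$ is an ancestor of both ends. The expected number of paths of the latter kind is at most $n\tilde q^2\log^4n=o(1)$.

*Case $x\in An(y)$.* The pair contributes nothing to $N_2$, and an edge $x\leftrightarrow y$ of $G$ becomes directed. The edge $x\to y$ is in $M$ exactly if it is in $G$ or the pair contributes to $N_0+N_1$, and that contribution is at most one. Both alternatives hold only if $x\to y$ and $x\to w\leftrightarrow y$ for some $w\in An(y)$. By (2), the expected number of such triples is at most $n^3p^2\cdot pe^a\cdot\tilde q=o(1)$.

It remains to compute the expectations. By (1), $\mathbb E_1S_j^2=O(1)$ for $j\le n$. Hence $\mathbb E_1[1-r^{S_j}]=p\,\mathbb E_1S_j+O(p^2)$, and solving the resulting recursion gives $\mathbb E_1S_j=e^{pj}+O(p)$. So $w<y$ is an ancestor but not a parent of $y$ with probability $p(e^{p(y-w)}-1)+O(p^2)$. This event is independent of the directed edges into $w$, whose expected number is $p(w-1)$. Summing over $w$ and $y$ gives
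$$\mathbb EN_0\to ab\int_0^1(1-u)(e^{au}-1)\,du=\mu,\qquad \mathbb EN_1\to a^2b\int_0^1\frac{(1-u)^2}2(e^{au}-1)\,du=\nu .$$
Given $D$, the vertex $w$ has $n-O(\log^2n)$ possible further siblings, so $\mathbb EN_2\to b\mu$. $\square$

Above the window, the vertex order determines almost all of the MAG.

**Theorem 5.2.** *Let $G\sim\mathcal G(n,p,q)$ with $a/\log n\to\alpha\in(1,\infty)$ and $b\to\infty$, and put $\tau=1/\alpha$. Whp, all but $o(n^2)$ pairs $x<y$ obey the following rule in $M$:*

*(A) if $y\le\tau n$, they are nonadjacent;*

*(B) if $y-x\ge\tau n$, then $x\to y$;*

*(C) otherwise $x\leftrightarrow y$.*

*The fractions of nonadjacent, directed and bidirected pairs thus tend to $\tau^2$, $(1-\tau)^2$ and $2\tau(1-\tau)$. The number of unshielded colliders is $(\tau^2(1-\tau)/2+o(1))\,n^3$.*

*Proof.* Fix a small $\delta>0$ and let $h=\lfloor\delta n/2\rfloor$. For $j\ge(\tau+\delta)n-1$, Theorem 3.1 gives
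$$\mathbb P_1(S_j\le h)\le hr^{j-h}\le n^{-\alpha\delta/2+o(1)}.\tag{5}$$

If $y\le(\tau-\delta)n$, then $\mathbb E|An(x,y)|\le n^{1-\alpha\delta+o(1)}$ by (2), so the pair is light with probability $1-o(1)$. By Lemma 4.3, whp only $o(n^2)$ light pairs are adjacent.

If $y\ge(\tau+\delta)n$, then by (5) the set $U=An(x,y)\setminus\{x,y\}$ whp has size $s\ge h-1$. Condition on such a $D$ with $\Delta(D)$ polylog. If all bidirected components of $G[U]$ have fewer than $s/3$ vertices, then $U$ splits into two parts of size at least $s/3$ with no bidirected edge between them. This has probability at most
$$2^s(1-q)^{2s^2/9-s\Delta(D)},$$
which tends to zero because $qs\to\infty$. A component with at least $s/3$ vertices contains siblings of both $x$ and $y$ with probability $1-o(1)$. The pair is then linked.

For the orientation, (2) gives $\mathbb P(x\in An(y))\to0$ if $y-x\le(\tau-\delta)n$. If $y-x\ge(\tau+\delta)n$, then (5) gives $\mathbb P(x\notin An(y))\le o(1)+r^h\to0$.

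These estimates are uniform and cover all but $O(\delta n^2)$ pairs. Markov's inequality and $\delta\to0$ prove the rule. In a graph that follows the rule exactly, the unshielded colliders are the triples with both ends at most $\tau n$ and the middle vertex above $\tau n$. Changing $o(n^2)$ pairs affects only $o(n^3)$ triples. $\square$

Adjacency in $M$ and ancestry are both monotone. The coupling from Corollary 4.6 therefore extends Theorem 5.2 to $\mathcal G(n,k)$ with $k\sim\alpha n\log n$.

## 6 CONSEQUENCES FOR MARKOV EQUIVALENCE TESTING

Algorithm 1 of Wienöbst et al. [2022] inspects, for each vertex, the pairs of its neighbors and the neighbors of its parents. With hashed adjacency tests, this takes expected time $O(n+\sum_v\deg_M(v)^2)$. By (4), on the benchmark distribution the time is whp $n^{1+o(1)}$ whenever $\theta\ge3/2$. This includes a range with polynomial maximum degree, where the bound $O(n\Delta^2)$ is too pessimistic by a power of $n$.

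For $0<\theta<3/2$, the same bound matches the number of unshielded colliders up to a factor $n^{o(1)}$. No method that lists these colliders has a better exponent there. In particular, for $1<\theta<3/2$ every such method takes polynomially more than linear time, although the MAG has only $k+o(n)$ edges.

Theorem 5.2 also shows how to generate demanding instances. Among the densities $k\sim\alpha n\log n$ with $\alpha>1$, the number of unshielded colliders is largest at $\alpha=3/2$, where it is $(2/27+o(1))n^3$.

## 7 COMPARISON WITH EXPERIMENTS

We ran no new simulations. The table compares the averages for $k=3n$ from Table 1 of Wienöbst et al. [2022] with the limits of Theorem 5.1 for $a=b=3$. The data use a fixed number of edges, while the theorem is proved for independent edges.

| | $n=250$ | $n=500$ | $n=1000$ | $n=2000$ | limit |
|---|---|---|---|---|---|
| gain in directed edges | 20.54 | 19.61 | 19.31 | 19.33 | $2e^3-21.5\approx18.67$ |
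| gain in bidirected edges | 25.72 | 23.99 | 23.94 | 23.83 | $2e^3-17\approx23.17$ |

Their instances with $k=10n$ and $n\le200$ have $k>n\log n$ and lie above the window. For $n=200$, Theorem 5.2 with $\alpha=10/\log200$ suggests that 72% of all pairs are adjacent, and they report 77%. The split between the edge types is still far from the asymptotic one at this size: 44% of the pairs are directed, against a predicted 22%.

The contrast between $3n$ and $10n$ is thus an effect of small $n$. For $a=b=10$, the expected number of added edges also converges, to about $2.4\cdot10^5$.

## 8 CONCLUSIONS

The sparsity of the MAG of a random ADMG is governed by the single parameter $\theta$. Vertices of polynomial degree appear at $\theta=2$. The exponent of the number of unshielded colliders rises above one at $\theta=3/2$, and that of the number of edges at $\theta=1$. All three changes are caused by rare pairs of vertices with unusually many ancestors.

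Inside the window we have determined exponents, and the lower-order factors remain open. Our proofs also use that confounding is placed essentially independently of the directed edges. Hiding a random set of vertices of a random DAG correlates the two edge types, and the evolution of the MAG in that model needs a separate analysis.
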